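# On Learning from Ambiguous Information with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple instance model a learner sees bags of $r$ instances and is told only whether a bag meets the target concept. Axis-parallel rectangles in $\mathbf{R}^d$ are efficiently learnable if the instances in a bag are independent, while for arbitrary bags the problem is as hard as learning DNF formulas. We study how much independence is needed.

We show that $O(\log(r/\epsilon))$-wise independence suffices for accuracy $\epsilon$ in every dimension. For fixed $\epsilon$, even $(1+o(1))\ln r/\ln\ln r$-wise independence suffices. Under this weaker assumption our algorithm uses $\tilde O(dr/\epsilon)$ bags, compared with Auer's $\tilde O(d^2r/\epsilon^2)$ for fully independent bags. For statistical query learners and fixed small $\epsilon$ the degree of independence is optimal within a factor of two, and this factor tends to one as $\log d/\log r$ tends to zero. For arbitrary learners, any constant degree of independence leaves the problem as hard as learning DNF formulas.

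**Keywords:** computational learning theory, multiple instance problem, axis-parallel rectangles, $k$-wise independence, statistical queries.

## 1 Introduction and statement of results

### 1.1 The multiple instance model

The multiple instance problem was posed by [Dietterich et al., 1997] in connection with drug design. A molecule can take many shapes, and an experiment reveals only whether at least one of them is active. We study the problem in the PAC framework of [Valiant, 1984].

Our concepts are the rectangles
$$C_{\mathbf t}=\{\mathbf x\in\mathbf R^d: x_i\le t_i \text{ for all } i\},\qquad \mathbf t\in[-\infty,\infty]^d .$$
Rectangles bounded on both sides reduce to these in dimension $2d$ by the map $\mathbf x\mapsto(\mathbf x,-\mathbf x)$. A *bag* is a tuple $(\mathbf x_1,\dots,\mathbf x_r)$ of instances. A rectangle labels a bag positive if it contains one of its instances, and negative otherwise.

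The learner receives bags drawn independently from a distribution $P$ and labeled by an unknown target rectangle $C$. The *error* of a hypothesis is the probability that it mislabels a new bag from $P$.

### 1.2 Dependence inside a bag

If $P$ is arbitrary, a polynomial time learner would yield one for DNF formulas [Auer et al., 1998]. The classical algorithms therefore assume $P=D^r$ for some distribution $D$ on $\mathbf R^d$. We consider the range between these two extremes.

**Definition 1.1** *A distribution $P$ on bags is* $k$-wise independent *if there is a distribution $D$ on $\mathbf R^d$ such that any $j\le k$ instances of a bag have joint distribution $D^j$. An algorithm* learns rectangles from $k$-wise independent bags *with accuracy $\epsilon$ and confidence $\delta$ if, for every such $P$ and every target, its hypothesis has error less than $\epsilon$ with probability at least $1-\delta$.*

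For $k\ge r$ this is the independent model. For small $k$ the assumption is much weaker. For example, a bag may list $r$ values of a random polynomial of degree less than $k$ over the field with $2^d\ge r$ elements. Then any $k$ instances determine all the others.

One of our lower bounds concerns statistical queries [Kearns, 1998]. A query is a $[-1,1]$-valued function of a whole bag and its label. The answer is its expectation, up to an adversarial additive error called the tolerance.

### 1.3 Previous and new results

For independent bags, [Long and Tan, 1998] gave a polynomial time algorithm when $D$ is a product distribution. For general $D$, [Auer et al., 1998] used $\tilde O(d^2r^2/\epsilon^2)$ bags, and [Blum and Kalai, 1998] saved a factor of about $r$. The best published bound for a polynomial time learner that we know is the following.

**Theorem 1.2 ([Auer, 2000])** *If $P=D^r$, then*
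$$m=O\left(\frac{d^2r}{\epsilon^2}\log\frac{2d+2}{\delta}\right)$$
*bags and time $O(drm\log m)$ suffice to learn rectangles.*

For arbitrary $P$, [Sabato and Tishby, 2012] bound the VC dimension of the bag concepts by $O(d\log r)$, so the obstacle is computational. Their efficient algorithm needs a single instance learner that tolerates arbitrary one-sided errors, and none is known for rectangles of unbounded dimension.

Our main result weakens the assumption of Theorem 1.2 and also strengthens its conclusion.

**Theorem 1.3** *Let $0<\epsilon,\delta\le 1/2$. Suppose that $k\ge r$ or*
$$\left(\frac{k}{200\ln(1/\epsilon)}\right)^{k}\ \ge\ \sqrt{r\min\{r,d\}} . \tag{1}$$
*Then rectangles can be learned with accuracy $\epsilon$ and confidence $\delta$ from*
$$m=O\left(\frac{dr}{\epsilon}\,\log(2d)\,\log\frac1\epsilon\,\log\frac{d}{\epsilon\delta}\right)$$
*$k$-wise independent bags in time $O(drm\log m)$. The hypothesis is a rectangle.*

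Condition (1) holds for some $k=O(\log(r/\epsilon))$, whatever the dimension. The sample bound is never larger than that of Theorem 1.2 by more than a constant factor, and it is smaller by a factor of $d/\epsilon$ up to logarithms.

To describe the degree of independence more precisely, let $r\to\infty$ and $\epsilon=r^{-o(1)}$, and put
$$\varrho=\frac{\ln r}{\ln(1/\epsilon)},\qquad \kappa=\frac{\ln r}{\ln\varrho}.$$
Then $\varrho\to\infty$, and for fixed $\epsilon$ we have $\kappa\sim\ln r/\ln\ln r$. If $k\sim c\kappa$ for a constant $c>0$, the left side of (1) is $r^{c+o(1)}$.

**Theorem 1.4** *Fix $0<\gamma<1/2$, $\alpha>0$ and $a\ge1$, and let $\epsilon=r^{-o(1)}$ with $\epsilon\le1/10$. Let $r$ be sufficiently large, $d\ge r^\alpha$ and $k\le(\frac12-\gamma)\kappa$. Then $r^a$ statistical queries of tolerance $r^{-a}$ do not suffice to learn rectangles from $k$-wise independent bags with accuracy $\epsilon$ and confidence $1/2$. This holds even if $D$ is uniform on $\{0,1\}^d$ and the hypothesis may be any function of the bag.*

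On $\{0,1\}^d$ our algorithm is a statistical query algorithm (Remark 2.8). Hence for $d=\lceil r^\alpha\rceil$ the degree of independence at which efficient statistical query learning becomes possible lies between
$$\left(\frac12-o(1)\right)\kappa\qquad\text{and}\qquad\left(\frac{1+\min\{\alpha,1\}}2+o(1)\right)\kappa .$$
The two constants meet as $\alpha\to0$. For unrestricted learners we have a coarser bound.

**Theorem 1.5** *Suppose that rectangles can be learned from $k$-wise independent bags in polynomial time, with any polynomially evaluable hypotheses. If $k$ is constant, then $n$-term DNF formulas in $n$ variables are PAC learnable in polynomial time. If $k=o(\log(r/\epsilon))$, the same holds for $s(n)$-term formulas, for some $s(n)\to\infty$.*

By [Daniely and Vardi, 2021, Theorem 3.1], no such $s(n)$ exists under their assumption that there are local pseudorandom generators of every polynomial stretch.

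**Remark 1.6** No effort was made to keep the constants small.

## 2 An algorithm for $k$-wise independent bags

For $f:\mathbf R^d\to[0,1]$ we write $Df=\int f\,dD$ and $N_f=\sum_{j=1}^r f(\mathbf x_j)$. Sets are identified with their indicator functions. The symbols $\mathbf E$ and $\mathbf E_0$ denote expectation under $P$ and under $D^r$. The target is $C=C_{\mathbf b}$.

### 2.1 Basic idea

Like [Auer et al., 1998] and [Auer, 2000], we approximate $C$ from inside, and we place a face by estimating how much of $C$ lies beyond it. Unlike them, we move the faces repeatedly and divide each instance evenly among the faces that it currently violates. (Such a division is familiar from the coverage estimator of [Karp et al., 1989].) The error terms of the $d$ faces can then be added without counting any instance more than once.

Let $v_{\mathbf t}(\mathbf x)=\#\{i:x_i>t_i\}$. Let $A=C_{\mathbf a}$ be the current hypothesis, with $\mathbf a\le\mathbf b$ and $D(C\setminus A)>0$. Put $R=D(\,\cdot\mid C\setminus A)$. We call a step from $\mathbf t$ to $\mathbf t'$ *good* if
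$$\mathbf t\le\mathbf t'\le\mathbf b\qquad\text{and}\qquad R(v_{\mathbf t'}/v_{\mathbf t})\le\tfrac14 ,$$
where $0/0=0$.

**Lemma 2.1** *If $J=\lceil\log_2(2d)\rceil$ good steps lead from $\mathbf a$ to $\mathbf t$, then $D(C\setminus C_{\mathbf t})\le\frac12D(C\setminus A)$.*

**Proof.** For $\mathbf x\notin C_{\mathbf t}$ the product of the $J$ ratios is $v_{\mathbf t}(\mathbf x)/v_{\mathbf a}(\mathbf x)\ge1/d\ge2^{-J}$. By the inequality of arithmetic and geometric means, their sum is at least $J/2$. The expectation of this sum under $R$ is at most $J/4$. Markov's inequality gives the claim. □

### 2.2 Comparing $P$ with $D^r$

Since $D^r$ is $k$-wise independent for every $k$, we may assume (1). In particular $k\ge200\ln(1/\epsilon)$. Put
$$\Lambda=\ln(1/\epsilon)+3,\qquad \ell=k-2,\qquad \beta=\Lambda^\ell/\ell!,\qquad \omega=\sqrt{r\min\{r,d\}} .$$
From $\Lambda\le6\ln(1/\epsilon)$, $k!\ge(k/e)^k$ and $k^4\le(12/e)^k$ we get
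$$k^2\beta\le \frac{k^4\Lambda^k}{k!}\le\left(\frac{72\ln(1/\epsilon)}k\right)^k\le \frac{e^{-k}}\omega\le\frac{\epsilon^{200}}\omega . \tag{2}$$

The first inequality of the next lemma is the classical use of truncated inclusion-exclusion, see [Linial and Nisan, 1990] and [Even et al., 1992]. The second is the source of the square root in (1).

**Lemma 2.2** *Let $B$ be a set with $rD(B)\le\Lambda$, and let $I=\mathbf 1[N_B=0]$. For $f:\mathbf R^d\to[0,1]$ put $\mu=rDf$, $\bar\mu=\min\{\mu,\sqrt\mu\}$ and $Z=N_f-\mu$. Then*
$$|\mathbf EI-\mathbf E_0I|\le2\beta,\qquad |\mathbf E[ZI]-\mathbf E_0[ZI]|\le3k\beta\bar\mu,\qquad |\mathbf E[Z^2I]-\mathbf E_0[Z^2I]|\le4k^2\beta\mu .$$

**Proof.** We may assume $k<r$. Let $T=\sum_{j<\ell}(-1)^j\binom{N_B}j$ and $W=\binom{N_B}\ell$. The Bonferroni inequalities give $|I-T|\le W$. For $h\in\{0,1,2\}$, both $TZ^h$ and $WZ^h$ are sums of functions of at most $k$ instances, so their expectations under $P$ and $D^r$ agree. Hence
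$$|\mathbf E[Z^hI]-\mathbf E_0[Z^hI]|\le\mathbf E[W|Z|^h]+\mathbf E_0[W|Z|^h].$$

Let $Y$ indicate that $\mathbf x_1,\dots,\mathbf x_\ell\in B$. Then $\mathbf E_0W=\binom r\ell\mathbf E_0Y\le\beta$, and for $j\le\ell$,
$$\binom r\ell\mathbf E_0[Yf(\mathbf x_j)]\le\binom r\ell D(B)^{\ell-1}Df\le\beta\mu .$$
Write $Z=Z'+Z''$, where $Z'=\sum_{j\le\ell}(f(\mathbf x_j)-Df)$. Then $Z'^2\le\ell\sum_{j\le\ell}(f(\mathbf x_j)+Df)$. Under $D^r$, the variable $Z''$ is independent of $(Y,Z')$, with mean zero and variance at most $\mu$. By symmetry,
$$\mathbf E_0[WZ^2]\le(2\ell^2+1)\beta\mu\le2k^2\beta\mu,\qquad \mathbf E_0[W(N_f+\mu)]\le(\ell+2)\beta\mu=k\beta\mu .$$
The same bounds hold under $P$. Under either distribution the mean of $W|Z|$ is therefore at most $k\beta\mu$. By Cauchy-Schwarz it is also at most $\sqrt2\,k\beta\sqrt\mu$. □

**Lemma 2.3** *If a bag is negative with probability at least $\epsilon/2$, then $rD(C)\le\Lambda$.*

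**Proof.** Otherwise choose $r'\le r$ with $\Lambda-1<r'D(C)\le\Lambda$, and apply the first inequality of Lemma 2.2 to the first $r'$ instances. They all miss $C$ with probability at most $e^{1-\Lambda}+2\beta<\epsilon/2$, a contradiction. □

### 2.3 Calculating a good step

The learner can recognize two kinds of bags. Let $\mathcal E^-$ be the event that the bag is negative. Let $\mathcal E^+$ be the event that it is positive but misses $A$. Denote their probabilities by $w^\pm$ under $P$ and by $w_0^\pm$ under $D^r$. Note that $w^+$ is the error of $A$, and $w^-$ is the error of the hypothesis $\mathbf R^d$.

*Throughout this subsection we assume $w^+,w^-\ge\epsilon/2$.* By Lemma 2.3, Lemma 2.2 applies to both $C$ and $A$. The indicator of $\mathcal E^+$ is $\mathbf 1[N_A=0]-\mathbf 1[N_C=0]$. So the bounds of Lemma 2.2, doubled, hold for the indicators of $\mathcal E^\pm$. In particular $|w^\pm-w_0^\pm|\le4\beta$, and $\epsilon/4\le w_0^\pm\le2w^\pm$.

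Put $\eta=1/100$ and $\theta=\eta/50$, and define
$$M^\pm(f)=\mathbf E_0[N_f\mid\mathcal E^\pm],\qquad M=M^++M^-,\qquad \sigma(f)=\frac{M(f)}r+\frac1d,$$
$$u=\frac{w_0^-}{w_0^++w_0^-},\qquad \pi=\pi(u)=\Big(\sum_{j=0}^{r-1}u^{j/r}\Big)^{-1}\ge\frac1r .$$

**Lemma 2.4** *For all $f:\mathbf R^d\to[0,1]$,*
$$M^+(f)-(1-\pi)M^-(f)=r\pi\,Rf , \tag{3}$$
*and under $D^r$ the variance of $N_f$ given $\mathcal E^\pm$ is at most $2M(f)$. Furthermore $r|\pi(u')-\pi(u)|\le|\ln(u'/u)|$ for $0<u'\le1$.*

**Proof.** We work under $D^r$. Given $N_A=0$ the instances are independent. Each has law $Q=D(\,\cdot\mid\mathbf R^d\setminus C)$ with probability $z=u^{1/r}$, and law $R$ otherwise. Given $\mathcal E^+$, a fixed instance thus lies in $C$ with probability $(1-z)/(1-z^r)=\pi$. Hence
$$M^-(f)=rQf,\qquad M^+(f)=r\pi Rf+r(1-\pi)Qf,$$
which proves (3).

Given $\mathcal E^-$ the variance is at most $M^-(f)$. For $\mathcal E^+$, note that a binomial variable with mean $\lambda$ has second moment at most $\lambda+\lambda^2$. Thus $\mathbf E_0[N_C^2\mid\mathcal E^+]\le r\pi+(r\pi)^2$, and $N_C$ has conditional variance at most $r\pi$. Conditioning on which instances lie in $C$ bounds the variance of $N_f$ by
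$$M^+(f)+r\pi(Rf-Qf)^2\le M^+(f)+r\pi(Rf+Qf)\le2M(f).$$

Finally, the derivative of $r\pi(u)$ with respect to $\ln u$ has absolute value $\sum_{j<r}jz^j/(\sum_{j<r}z^j)^2$. This is at most $1$, by comparing coefficients. □

**Lemma 2.5** *If $f:\mathbf R^d\to[0,1]$ vanishes on $A$, then under $P$*
$$\big|\mathbf E[N_f\mid\mathcal E^\pm]-M^\pm(f)\big|\le\theta\min\{M(f),\sigma(f)\},\qquad \operatorname{Var}(N_f\mid\mathcal E^\pm)\le5M(f).$$

**Proof.** We use the notation of Lemma 2.2. The number $\mathbf E_0[N_f\mid N_A=0]=\mu/(1-D(A))$ is a convex combination of $M^+(f)$ and $M^-(f)$. So $\mu\le M(f)$.

Fix a sign, let $I$ be the indicator of $\mathcal E^\pm$, and put $\Delta=M^\pm(f)-\mu$. Then $\mathbf E_0[(Z-\Delta)I]=0$ and $|\Delta|\le\mathbf E_0|Z|/w_0^\pm\le8\bar\mu/\epsilon$. Lemmas 2.2 and 2.4 give
$$|\mathbf E[(Z-\Delta)I]|\le6k\beta\bar\mu+4\beta|\Delta|\le38k\beta\bar\mu/\epsilon$$
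and
$$\begin{aligned}\mathbf E[(Z-\Delta)^2I]&\le2w_0^\pm M(f)+8k^2\beta\mu+12k\beta\bar\mu|\Delta|+4\beta\Delta^2\\&\le2w_0^\pm M(f)+360k^2\beta\mu/\epsilon^2 .\end{aligned}$$
Divide by $w^\pm$ and use (2). The variance is at most $5M(f)$, and the bias is at most $\theta\bar\mu/\omega$.

Clearly $\bar\mu/\omega\le M(f)$. If $\omega=r$, then $\bar\mu/\omega\le\mu/r\le\sigma(f)$. If $\omega=\sqrt{rd}$, then $\bar\mu/\omega\le\sqrt{(\mu/r)(1/d)}\le\sigma(f)$. □

Next we estimate $M^\pm$ simultaneously for all positions of a face. To avoid a factor $\log r$ we use chaining with truncation, in the manner of [Ossiander, 1987]. We apply Bernstein's inequality in the following form. The average of $n$ independent copies of a $[0,a]$-valued variable with variance at most $v$ is more than $x$ away from its mean with probability at most $2\exp(-nx^2/(2v+ax))$.

**Lemma 2.6** *Let $g:\mathbf R^d\to[0,1]$ vanish on $A$, and put $f_{i,s}=g\cdot\mathbf 1[x_i>s]$. Let $\hat M^\pm(f)$ be the average of $N_f$ over at least $c\,dr\log(2d/\delta')$ independent bags from $P(\,\cdot\mid\mathcal E^\pm)$, where $c$ is a sufficiently large constant. Then with probability at least $1-\delta'$, for both signs and all $i$ and $s$,*
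$$|\hat M^\pm(f_{i,s})-M^\pm(f_{i,s})|\le\eta\,\sigma(f_{i,s}). \tag{4}$$

**Proof.** Fix $i$ and a sign, and let $n$ be the number of bags. Means and variances are conditional on $\mathcal E^\pm$. For an interval $I$ put $f_I=g\cdot\mathbf 1[x_i\in I]$ and $N(I)=N_{f_I}$. The *mass* $M(f_I)$ is a measure on the line with total at most $2r$. Let
$$a_j=2^{-j}r,\qquad y_j=\theta4^{-j}r/d .$$
Cutting at quantiles gives sets $S_0\subseteq S_1\subseteq\cdots$ containing $\pm\infty$, with $|S_j|=O(4^jd)$, such that every open interval between neighboring points of $S_{j-1}$ has mass at most $y_j$.

For $s<\infty$ let $s_j$ be the least point of $S_j$ greater than $s$. For $j\ge1$ let $I_j$ be the open interval between neighbors in $S_{j-1}$ that contains $(s,s_{j-1})$. Put
$$U_j=\min\{N([s_j,s_{j-1})),a_j\},\qquad V_j=a_j\mathbf 1[N(I_j)>a_j].$$
Since $a_{j-1}=2a_j$,
$$0\le\min\{N((s,s_{j-1})),a_{j-1}\}-\min\{N((s,s_j)),a_j\}-U_j\le2V_j .$$
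We sum over $j$ and use $a_0=r$ and $a_j\to0$ to obtain
$$0\le N((s,\infty))-N([s_0,\infty))-\sum_{j\ge1}U_j\le2\sum_{j\ge1}V_j . \tag{5}$$

By Lemma 2.5, $N(I_j)$ has mean at most $2y_j\le a_j/2$ and variance at most $5y_j$. So it exceeds $a_j$ with probability at most $20y_j/a_j^2$, and $V_j$ has mean at most $20\theta2^{-j}/d$. Both $U_j$ and $V_j$ lie in $[0,a_j]$ and have variance at most $20y_j$, because truncation does not increase variance. Hence the average of either is within $\theta j2^{-j}/d$ of its mean, except with probability $2\exp(-n\theta j/(41dr))$.

For $f=f_{[s_0,\infty)}$ we have $10M(f)+r\theta\sigma(f)\le11dr\,\sigma(f)^2$. So the average of $N_f$ is within $\theta\sigma(f)\le\theta\sigma(f_{i,s})$ of its mean, except with probability $2\exp(-n\theta^2/(11dr))$.

As $s$ varies, only $O(16^jd^2)$ different variables occur at level $j\ge0$. For large $c$, a union bound shows that with probability at least $1-\delta'$ all these estimates hold, for all $i$ and both signs.

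In that case the average of $\sum_jU_j$ is within $2\theta/d$ of its mean. The average and the mean of the middle expression in (5) both lie in $[0,44\theta/d]$. Adding the error for $[s_0,\infty)$ and the bias from Lemma 2.5 gives a total of at most $48\theta\sigma(f_{i,s})$. □

Now let $\mathbf a\le\mathbf t\le\mathbf b$. Take $g=1/v_{\mathbf t}$ outside $C_{\mathbf t}$ and $g=0$ on $C_{\mathbf t}$. Given estimates $\hat w^\pm$ of $w^\pm$, put
$$\hat u=\frac{\hat w^-}{\hat w^++\hat w^-},\qquad\hat\pi=\pi(\hat u),\qquad \hat\sigma(f)=\frac{\hat M^+(f)+\hat M^-(f)}r+\frac1d .$$
Let $t_i'$ be the least $s\ge t_i$ with
$$\hat M^+(f_{i,s})-(1-\hat\pi)\hat M^-(f_{i,s})\le4\eta\,\hat\sigma(f_{i,s}). \tag{6}$$
Both sides are right-continuous step functions of $s$, and the left side is eventually zero. So $t_i'$ exists, and it is either $t_i$ or a coordinate of a sample instance.

**Lemma 2.7** *If (4) holds and $|\hat w^\pm-w^\pm|\le\theta w^\pm$, then the step from $\mathbf t$ to $\mathbf t'$ is good.*

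**Proof.** By (2), $|w^\pm/w_0^\pm-1|\le16\beta/\epsilon\le\theta$. Hence $|\ln(\hat u/u)|\le6\theta\le\eta$, and Lemma 2.4 gives $|\hat\pi-\pi|\le\eta/r$. Let $f=f_{i,s}$. By (3) and (4), the left side of (6) is within $3\eta\sigma(f)$ of $r\pi Rf$. Also $|\hat\sigma(f)-\sigma(f)|\le2\eta\sigma(f)$.

For $s=b_i$ we have $Rf=0$, so (6) holds. Thus $t_i'\le b_i$.

Whenever (6) holds, $Rf\le r\pi Rf\le8\eta\sigma(f)$. Finally $\sum_if_{i,t_i'}=v_{\mathbf t'}/v_{\mathbf t}\le1$, so that $\sum_i\sigma(f_{i,t_i'})\le2+1$. Therefore $R(v_{\mathbf t'}/v_{\mathbf t})\le24\eta<1/4$. □

### 2.4 The algorithm, Proof of Theorem 1.3

Let $H=\lceil\log_2(2\Lambda/\epsilon)\rceil$ and $\delta'=\delta/(2HJ)$. Let $m_0=\lceil c'(dr/\epsilon)\log(2d/\delta')\rceil$ for a sufficiently large constant $c'$.

The algorithm starts with $\mathbf a=(-\infty,\dots,-\infty)$ and runs for $H$ phases. A phase sets $\mathbf t:=\mathbf a$, performs the following round $J$ times, and then sets $\mathbf a:=\mathbf t$.

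1. Draw $m_0$ new bags. Let $\hat w^\pm$ be the relative frequencies of $\mathcal E^\pm$, where $A=C_{\mathbf a}$.
2. If $\hat w^-<3\epsilon/4$, stop and output $\mathbf R^d$. If $\hat w^+<3\epsilon/4$, stop and output $A$.
3. Calculate $\mathbf t'$ by (6) from the new bags in $\mathcal E^+$ and $\mathcal E^-$. Set $\mathbf t:=\mathbf t'$.

After the last phase the output is $C_{\mathbf a}$.

**Proof of Theorem 1.3.** Consider a round before which all steps were good. By Bernstein's inequality, with probability at least $1-\delta'$ both frequencies satisfy
$$|\hat w^\pm-w^\pm|\le\theta\max\{w^\pm,\epsilon/2\}.$$
If the algorithm then stops, its output has error less than $\epsilon$.

Otherwise $w^\pm\ge\epsilon/2$, and there are at least $3\epsilon m_0/4$ bags of each kind. Given their numbers, these bags are independent draws from $P(\,\cdot\mid\mathcal E^\pm)$. By Lemmas 2.6 and 2.7 the step is good with probability at least $1-\delta'$.

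So with probability at least $1-\delta$ no round fails. If all phases are completed, then $C_{\mathbf a}\subseteq C$. By a union bound over the instances and Lemmas 2.1 and 2.3, the error is at most
$$rD(C\setminus C_{\mathbf a})\le2^{-H}\Lambda<\epsilon .$$

The sample size $m=HJm_0$ is as claimed. In each round the weights $g$ are calculated in time $O(drm_0)$. Then each $t_i'$ is found by sorting the $i$-th coordinates and scanning partial sums. Since $m\ge r$, the total time is $O(drm\log m)$. □

**Remark 2.8** On $\{0,1\}^d$ only $s\in\{-\infty,0,1\}$ matters. The estimates needed in a round can then be obtained from $O(d)$ statistical queries, with tolerance a small constant times $\epsilon/(dr)$.

## 3 Lower bounds on the degree of independence

### 3.1 A distribution that hides the target

We perturb the uniform distribution so that no small set of coordinates is noticeably correlated with the label. [Feldman, 2011] removed the low degree part of a conjunction by changing the distribution. [Dachman-Soled et al., 2015] showed that the Tribes function, which is our bag label, is close to a bounded function without low degree part. In our setting the labels must remain exact, and the instances must remain exactly $k$-wise independent.

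The notation of Section 2 is no longer in force. Take the parameters of Theorem 1.4. We may assume $k=\lfloor(\frac12-\gamma)\kappa\rfloor$. Fix an integer $t>\max\{4a,3a/\alpha\}$, and choose an integer $s$ such that $p=2^{-s}$ satisfies
$$\tfrac14\ln(1/\epsilon)\le rp\le\tfrac12\ln(1/\epsilon).$$

Expectations and norms refer to a uniformly random $r\times s$ Boolean matrix with rows $z_1,\dots,z_r$. Let $F$ indicate that no row is zero. We call a function *blind* if it is orthogonal to every function of at most $t$ columns. A quantity is *negligible* if it decreases faster than every power of $r$.

For $z\in\{0,1\}^s$ put
$$g(z)=\sum_{I\subseteq\{1,\dots,s\},\ |I|\le t}(-1)^{\sum_{i\in I}z(i)},\qquad L=g(0),\qquad \xi(z)=g(z)-\frac{\mathbf 1[z=0]}p .$$
Then $\mathbf Eg=1$ and $|g|\le L=r^{o(1)}$. All Fourier coefficients of $\xi$ of degree at most $t$ vanish. Conditioning on the other rows therefore shows that
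$$\xi(z_j)H\ \text{ is blind whenever $H$ does not depend on row } j. \tag{7}$$

Divide the rows into $t$ blocks, each with at least $2n$ rows, where $n=\lfloor r/(2t)\rfloor$.

**Lemma 3.1** *For each block there is a blind function $\Gamma$ of its rows that is orthogonal to every function of at most $k$ rows, satisfies $|\Gamma|\le r^{1/2-\gamma+o(1)}$, and makes $\|F\cdot(\Gamma-1)\|_1$ negligible.*

**Proof.** We set $\Gamma=\Gamma'\Gamma''$, where the two factors use disjoint sets of $n$ rows.

In the first set choose $k+1$ disjoint groups of $\lfloor n/(k+1)\rfloor$ rows. A group contains a zero row with probability $\zeta=\Theta(rp/k)=\Theta(\ln\varrho/\varrho)$. Hence $\zeta\ge1/\varrho$ for large $r$. Let
$$\Gamma'=\prod_{\text{groups}}\Big(1-\frac{\mathbf 1[\text{the group contains a zero row}]}\zeta\Big).$$
Each factor has mean zero, and any $k$ rows miss some group. So $\Gamma$ is orthogonal to functions of $k$ rows. Moreover $|\Gamma'|\le\varrho^{k+1}\le r^{1/2-\gamma+o(1)}$, and $\Gamma'=1$ if $F=1$.

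Let $i$ and $j$ range over the second set. If $z_i\ne0$ for all $i\ne j$ and $\sum_{i\ne j}g(z_i)\ge n/2$, put
$$H_j=\int_0^1\prod_{i\ne j}\Big(1-\frac{x\,g(z_i)}L\Big)\,dx .$$
Otherwise put $H_j=0$. Then $0\le H_j\le\int_0^1e^{-xn/(2L)}dx\le2L/n$. Define
$$\Gamma''=\frac1L\sum_j\xi(z_j)H_j .$$
By (7), $\Gamma$ is blind.

If the second set has no zero row, then $|\Gamma''|\le2L$. If it has exactly one, only one term survives and $|\Gamma''|\le2/(pn)=O(1)$. If it has more, then $\Gamma''=0$. This proves the bound on $|\Gamma|$.

By Hoeffding's inequality, $\sum_ig(z_i)\ge n/2+L$ except with negligible probability. If this holds and $F=1$, then
$$\Gamma''=-\int_0^1\frac{d}{dx}\prod_i\Big(1-\frac{x\,g(z_i)}L\Big)\,dx=1-\prod_i\Big(1-\frac{g(z_i)}L\Big),$$
which is within $e^{-n/(2L)}$ of $1$. Since $|\Gamma|\le r$, the exceptional event contributes a negligible amount to $\|F\cdot(\Gamma-1)\|_1$. □

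**Lemma 3.2** *For large $r$ there are blind functions $\Delta$ and $G$ and a number $q\in[3\epsilon,1-3\epsilon]$ with the following properties. The function $1+\Delta$ is a probability density under which any $k$ rows are independent and uniform. Furthermore*
$$\|\Delta\|_\infty\le1,\qquad\|G\|_2\le2,\qquad\|F\cdot(1+\Delta)-q-G\|_1\le r^{-t/4}.$$

**Proof.** Put
$$p'=\frac p{1-pL},\qquad h=\frac{p'(g-1)}{1+p'},\qquad q=(1+p')^{-r}.$$
Then $\mathbf Eh=0$ and $|h|\le r^{-1+o(1)}$. Also $q=(1+o(1))e^{-rp}$, where $\epsilon^{1/2}\le e^{-rp}\le\epsilon^{1/4}$. Since $\epsilon\le1/10$, this places $q$ in the required interval.

Checking $z=0$ and $z\ne0$ separately gives
$$\mathbf 1[z\ne0]\,(1+h(z))=\frac{1+p'\xi(z)}{1+p'} .$$
Multiplying over the rows, we define $G$ by
$$F\prod_j(1+h(z_j))=q\prod_j(1+p'\xi(z_j))=q+G . \tag{8}$$
By (7), $G$ is blind. In particular it has mean zero, so
$$\|G\|_2\le\Big\|\prod_j(1+h(z_j))\Big\|_2=(1+\mathbf Eh^2)^{r/2}\le2 . \tag{9}$$

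For a block $b$ let $\phi_b$ be the function $\prod_{j\in b}(1+h(z_j))-1$, clipped to the interval $[-\vartheta,\vartheta]$ with $\vartheta=r^{-1/2+\gamma/4}$. The logarithm of this product is $\sum_{j\in b}h(z_j)+O(r^{-1+o(1)})$. By Hoeffding's inequality, clipping therefore occurs with negligible probability. By (9) and Cauchy-Schwarz, $F\prod_b(1+\phi_b)$ has negligible $L_1$ distance from (8).

Now expand
$$\prod_b(1+\phi_b)=1+\sum_b\Phi_b+\prod_b\phi_b,$$
where $\Phi_b$ collects the nonempty products whose first missing factor is $\phi_b$. Then $\Phi_b$ does not depend on block $b$, and $|\Phi_b|\le2^t\vartheta$. With the functions $\Gamma_b$ of Lemma 3.1 define
$$\Delta=\sum_b\Phi_b\Gamma_b .$$

Conditioning on the rows outside block $b$ shows that $\Phi_b\Gamma_b$ is blind and orthogonal to all functions of $k$ rows. Furthermore $|\Delta|\le r^{-3\gamma/4+o(1)}$. Thus $1+\Delta$ is a density with the required marginals.

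By Lemma 3.1, $F\cdot(1+\Delta)$ has negligible $L_1$ distance from $F\cdot(1+\sum_b\Phi_b)$. The latter differs from $F\prod_b(1+\phi_b)$ by at most $\vartheta^t\le r^{-3t/8}$. This proves the last inequality. □

### 3.2 Statistical queries, Proof of Theorem 1.4

We combine Lemma 3.2 with the orthogonality argument of [Blum et al., 1994] and the polynomial designs of [Nisan and Wigderson, 1994].

**Proof of Theorem 1.4.** Choose a prime $v$ between $r^\alpha/(3s)$ and $r^\alpha/s$. Identify $sv$ of the $d$ coordinates with $\{1,\dots,s\}\times\mathbf F_v$. The graphs of the polynomials of degree at most $t$ form $v^{t+1}\ge r^{\alpha t}$ sets $T$ of $s$ coordinates. Any two of them share at most $t$ coordinates.

View a bag as an $r\times d$ Boolean matrix. Let $F_T$, $\Delta_T$ and $G_T$ be the functions above, applied to the columns in $T$. Let $P_T$ have density $1+\Delta_T$, and let the target be $\{\mathbf x:x_i\le0\text{ for }i\in T\}$. Then $P_T$ is $k$-wise independent with uniform $D$, and $F_T$ indicates the negative bags.

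For $T\ne T'$, the conditional expectation of $\Delta_{T'}$ given the columns in $T$ depends on at most $t$ columns. So the functions $\Delta_T$ are pairwise orthogonal, and likewise the functions $G_T$.

In the *reference distribution* the bag is uniform, and the label is negative with probability $q$, independently of the bag. Write a query as a pair $\psi_+,\psi_-$ of functions of the bag, one for each label. By Lemma 3.2, its expectation under $P_T$ minus its reference expectation is within $2r^{-t/4}$ of
$$\langle\psi_+,\Delta_T\rangle+\langle\psi_--\psi_+,G_T\rangle .$$
By Bessel's inequality, the squares of the first inner product sum over $T$ to at most $1$, and those of the second to at most $16$. Let $\tau=r^{-a}$. For large $r$ we have $2r^{-t/4}\le\tau/3$. So the two expectations differ by more than $\tau$ for at most $153/\tau^2$ sets $T$.

Fix the random bits of the learner and answer every query by its reference expectation. Count the error of the final hypothesis as one more query. These answers are valid for all but a fraction
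$$153(r^a+1)\,r^{2a-\alpha t}=o(1)$$
of the sets $T$. Every hypothesis has reference error at least $\min\{q,1-q\}\ge3\epsilon$. For the remaining sets its true error is therefore at least $3\epsilon-\tau>\epsilon$. Averaging over the random bits gives a set $T$ on which the learner fails with probability $1-o(1)$. □

### 3.3 Arbitrary learners, Proof of Theorem 1.5

We embed terms into blocks of coordinates as in [Auer et al., 1998]. Limited independence comes from the usual construction by linear codes [Alon et al., 1986].

**Proof of Theorem 1.5.** Consider a DNF formula in $n$ variables with $s\le n$ terms. Let $\mathbf x(y,i)\in\{0,1\}^{2ns}$ consist of $s$ blocks. Block $i$ lists the values of the $2n$ literals under the assignment $y$, and all other blocks are zero. The target rectangle requires, for each $i$, that the negations of the literals of term $i$ are $0$ in block $i$. It contains $\mathbf x(y,i)$ exactly if $y$ satisfies term $i$.

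Put $r=cs\ell$ and $\epsilon=2^{-\ell}/10$, where $c$ is a large integer constant. We choose $s$ and $\ell$ so that $\sum_{j\le k}\binom rj=o(2^\ell)$.

- If $k$ is constant, take $s=n$ and $\ell=\lceil2k\log_2n\rceil$.
- If $k=o(\log(r/\epsilon))$, take $\ell=\lceil\log_2n\rceil$. Then $k=o(\ell)$ uniformly in $s\le n$. So some $s=s(n)\to\infty$ satisfies $k\le\ell/s$, and the sum is at most $(ecs^2)^{\ell/s}=2^{o(\ell)}$.

Draw a uniformly random $r\times\ell$ matrix $B$ over $\mathbf F_2$. With probability at least $1-2^{-\ell}\sum_{j\le k}\binom rj-2^\ell e^{-r/8}=1-o(1)$, any $k$ rows are linearly independent and $Bu$ has at least $r/4$ ones for every $u\ne0$. Assume this.

By boosting [Schapire, 1990] it suffices to predict the formula with advantage $\Omega(1/r)$ under every distribution. We may assume that both labels have probability within $1/(10r)$ of $1/2$, since otherwise a constant prediction works. Let $D_0$ and $D_1$ be the laws of $\mathbf x(y,i)$ for uniform $i$ and a random negative, respectively positive, example $y$. The target has probability $0$ under $D_0$ and at least $1/s$ under $D_1$.

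To generate a bag, choose $u\in\mathbf F_2^\ell$ uniformly and draw the instances $\mathbf x_j$ independently from $D_{(Bu)_j}$. The bag is $k$-wise independent with $D=(D_0+D_1)/2$. Label it positive exactly if $u\ne0$. This label is wrong with probability at most $(1-1/s)^{r/4}\le e^{-c\ell/4}$.

Run the assumed learner with $\delta=1/10$. For large $n$ it uses at most $e^{c_0\ell}$ bags, where $c_0$ does not depend on $c$. For large $c$ all its labels are thus correct with probability $1-o(1)$.

Suppose that its hypothesis has error less than $\epsilon$. The event $u=0$ has probability $10\epsilon$. So the hypothesis says "positive" with probability at most $0.1$ on $D_0^r$, while it does so with probability at least $0.9$ on a generated bag.

To predict the label of $y$, choose $u$ and $j\in\{1,\dots,r\}$ uniformly. Generate the instances before position $j$ as above, and draw those after it from $D_0$. At position $j$ put $\mathbf x(y,i)$ with uniform $i$ if $(Bu)_j=1$, and a draw from $D_0$ otherwise. Then evaluate the hypothesis on this bag.

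The sum over $j$ telescopes. Hence the answer "positive" is more likely for a random positive $y$ than for a random negative $y$, by at least $0.8/r$. The prediction is therefore correct with probability at least $1/2+0.3/r$. Trying polynomially many choices of $s$ and of the random draws, and testing on new examples, gives a deterministic weak hypothesis with high probability. □

## 4 Conclusion and open problems

Efficient learning of rectangles from multiple instances needs only logarithmic independence inside a bag. For fixed small $\epsilon$ and polynomially related $d$ and $r$, the threshold for statistical query learners has order $\log r/\log\log r$.

Two gaps remain. For $d=r^\alpha$ we have located the leading constant only between $1/2$ and $(1+\min\{\alpha,1\})/2$. Furthermore, the reduction of Theorem 1.5 uses polynomially small $\epsilon$. It would be interesting to derive the threshold for fixed $\epsilon$ from a standard complexity assumption.
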